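# On Ranking and U-Processes over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for ranking by convex risk minimization are proved by bounding a degenerate $U$-process by $\frac1n$. For a class with entropy of order $t^{-V}$, the known arguments give this bound when $V<1$. We prove that for convex classes the true threshold is $V=\frac43$. More generally, on convex classes the classical condition $V<\frac2m$ in the limit theorem for degenerate $U$-processes of order $m$ can be replaced by $V<\frac{2m}{2m-1}$, and this is sharp. We then study ranking rules that depend on the difference of two feature vectors. If the features have a bounded density on a bounded set, the excess convex risk has the parametric order $\frac1n$ for every convex class with $V<\frac43$. For $\frac43<V<2$ it is at most of order $n^{1/2-2/V}\ln n$, and this exponent cannot be improved.

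**Keywords:** convex risk minimization, excess risk, metric entropy, Rademacher chaos, $U$-process

## 1. Introduction

In ranking one observes features of two objects and has to decide which object is better. Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent with a common distribution $P$. The vector $X_i\in\mathcal X\subset\mathbb R^d$ contains the features, and the number $Y_i$ determines the order. A ranking rule is a function $f:\mathcal X^2\to\mathbb R$ whose sign at $(X_i,X_j)$ is the guess of $S_{ij}=\operatorname{sign}(Y_i-Y_j)$. For a convex loss $\psi$ put $\psi_f(z_1,z_2)=\psi[\operatorname{sign}(y_1-y_2)f(x_1,x_2)]$ and

$$Q(f)=\mathbb E\,\psi_f(Z_1,Z_2),\qquad Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\psi_f(Z_i,Z_j).$$

Let $f^*$ and $f_n$ minimize $Q$ and $Q_n$, respectively, over a convex family $\mathcal F$. We study the excess risk $Q(f_n)-Q(f^*)$.

Clémençon et al. (2008) obtained fast rates for the $0-1$ loss by splitting the empirical risk into an empirical process and a degenerate $U$-process. Rejchel (2012) treated convex losses. For convex families with entropy of order $t^{-V}$ he bounded the degenerate part by $\frac1n$ and the excess risk by $n^{-2/(2+V)}$. His theorems require $V<1$, although the natural range for empirical processes is $V<2$ (see Remark 7 of that paper). The same restriction appears in the recent oracle inequalities of Lei and Shi (2023) and Zhou et al. (2023).

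The restriction goes back to Nolan and Pollard (1987, 1988), whose condition for degenerate $U$-processes is $\int\ln N(t)\,dt<\infty$, where $N(t)$ is the covering number. For order $m$, Arcones and Giné (1993) require $\int[\ln N(t)]^{m/2}dt<\infty$. These powers are optimal for general classes. However, the families used in convex risk minimization are themselves convex, and so far this has been used only to bound variances.

We show that convexity changes the entropy integral. Up to a logarithmic factor, the power $\frac m2$ can be replaced by $1-\frac1{2m}$, which equals $\frac34$ for pairs and is less than one for every order (Theorem 2). This gives the exact range of entropy exponents for which degenerate $U$-processes over convex classes converge (Theorems 6 and 11).

The size of the degenerate part matters most when the empirical part is small. This happens for rules of the form $g(x_1-x_2)$, which Rejchel (2012, Section 3) used to simplify computations. For such rules the empirical part contributes only $\frac1n$, however large the family is. Our main result on ranking (Theorem 8) is that, for smooth and strongly convex losses,

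$$Q(f_n)-Q(f^*)=O_P\!\left(\frac{W_n}{n}\right),\qquad W_n=\begin{cases}1,& V<4/3,\\ \ln^2n,& V=4/3,\\ n^{3/2-2/V}\ln n,& 4/3<V<2.\end{cases}\tag{1}$$

This is faster than $n^{-2/(2+V)}$ for every $V\in(0,2)$. Theorem 12 shows that the threshold and the exponent are exact for $f_n$. We do not know whether the logarithms in (1) are optimal.

Several ingredients come from elsewhere. Lemma 4 is the chaining argument from the work of Bourgain (1991) on the slicing problem, and Lemma 5 adapts an argument of Milman and Pisier (1987). To our knowledge they have not been combined to bound $U$-processes. Convexity is used to improve chaining in a different way by van Handel (2018), and bounds for chaos in terms of other metrics are described by Talagrand (2014). The smoothing effect behind Theorem 1 is known in density estimation for functions of several observations (Frees, 1994; Giné and Mason, 2007).

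Section 2.1 treats the empirical term. Section 2.2 contains the inequality for convex sets, which is applied to the degenerate term in Section 2.3. The theorem on ranking and examples are in Section 2.4. Lower bounds are proved in Section 3.

## 2. Generalization Bounds

Throughout, $n\ge3$, and every $f\in\mathcal F$ satisfies $f(x_1,x_2)=-f(x_2,x_1)$ and $|f|\le A$. We assume that $f_n$ and $f^*$ exist and that the usual measurability conditions hold. The letters $C,c$ denote positive constants that may change from line to line. In the upper bounds they depend only on $A$, $\psi$, the order $m$ and the numbers $D,V$ below.

Let $N(t,\mathcal F,\mathbb L^r(\nu))$ be the least number of closed balls of radius $t$, with arbitrary centres, that cover $\mathcal F$. We use the standard uniform entropy condition.

**Assumption E(V)** The class is uniformly bounded, $V\in(0,2)$, and there is $D>0$ such that for every $t>0$ and every finitely supported probability measure $\nu$

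$$\ln N(t,\mathcal F,\mathbb L^2(\nu))\le Dt^{-V}.$$

The second condition is needed only for the empirical term. It says that the rules see a pair through a descriptor that does not depend too strongly on a single object.

**Assumption D** There is a measurable map $\Phi$ from $\mathcal X^2$ to a Euclidean space such that every $f\in\mathcal F$ has the form $g\circ\Phi$. Let $\mu(B)=\mathbb P(\Phi(X_1,X_2)\in B,\ Y_1\ne Y_2)$. For almost every $z=(x,y)$ the measure $B\mapsto\mathbb P(\Phi(x,X_2)\in B,\ Y_2\ne y)$ has a density $k(z,\cdot)$ with respect to $\mu$, and

$$\kappa=\mathbb E\int k(Z_1,u)^2\,d\mu(u)<\infty .$$

The basic case is $\Phi(x_1,x_2)=x_1-x_2$, where $\mathcal X$ is bounded and $X_1$ has a Lebesgue density bounded by $M$. The measure attached to $z$ then has a Lebesgue density $p_z\le M$ that vanishes outside $\mathcal X-\mathcal X$. The density of $\mu$ is $\bar p=\mathbb Ep_{Z_1}$. Hence $k(z,\cdot)=p_z/\bar p$ and

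$$\kappa=\int_{\{\bar p>0\}}\frac{\mathbb E\,p_{Z_1}(u)^2}{\bar p(u)}\,du\le M\operatorname{vol}(\mathcal X-\mathcal X).\tag{2}$$

No smoothness or lower bound on the density is needed, and the conditional distribution of $Y_1$ is arbitrary.

For a kernel $h$ of $m$ variables, let $U_n(h)$ be its average over ordered $m$-tuples of distinct observations. Its degenerate part is

$$\pi_mh(z_1,\dots,z_m)=\int h\,d[(\delta_{z_1}-P)\otimes\dots\otimes(\delta_{z_m}-P)].$$

Write $\Delta_f=\psi_f-\psi_{f^*}$ and $P\Delta_f(z)=\mathbb E\Delta_f(z,Z_2)$, and let $P_n$ be the empirical measure. Hoeffding's decomposition reads

$$Q_n(f)-Q_n(f^*)=Q(f)-Q(f^*)+2(P_n-P)(P\Delta_f)+U_n(\pi_2\Delta_f).\tag{3}$$

### 2.1 Empirical Term

Put $\rho(f)^2=\mathbb E\,S_{12}^2[f(X_1,X_2)-f^*(X_1,X_2)]^2$. The following bound uses no entropy condition.

**Theorem 1** *Let Assumption D hold, let $\alpha\in(0,1)$ and $r^2=[\kappa+\ln(2/\alpha)]/n$. Then with probability at least $1-\alpha$*

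$$\forall_{f\in\mathcal F}\quad |(P_n-P)(P\Delta_f)|\le Cr\max(\rho(f),r).$$

**Proof** Let $L$ be the Lipschitz constant of $\psi$ on $[-A,A]$. Split $k=k_1+k_{-1}$, where $k_s\ge0$ is the density of the part of the measure on which $\operatorname{sign}(y-Y_2)=s$. For $f=g\circ\Phi$ and $f^*=g^*\circ\Phi$ we have

$$P\Delta_f(z)=\sum_{s=\pm1}\int[\psi(sg)-\psi(sg^*)]\,k_s(z,\cdot)\,d\mu .$$

This is an inner product $\langle v_f,\mathbf k(z)\rangle$ in $\mathbb L^2(\mu)\oplus\mathbb L^2(\mu)$, with $\|v_f\|^2\le2L^2\rho(f)^2$ and $\mathbb E\|\mathbf k(Z_1)\|^2\le\kappa$. Therefore the variable

$$T=\sup_{f\in\mathcal F}\frac{|(P_n-P)(P\Delta_f)|}{\max(\rho(f),r)}$$

satisfies $\mathbb ET\le\sqrt2L\,\mathbb E\|(P_n-P)\mathbf k\|\le L\sqrt{2\kappa/n}$.

The functions $P\Delta_f/\max(\rho(f),r)$ are bounded by $b=2LA/r$. By Jensen's inequality their variances are at most $\sigma^2=L^2$. The inequality of Talagrand (1996) states that, with probability at least $1-\alpha$,

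$$T\le C\Big(\mathbb ET+\sigma\sqrt{\ln(2/\alpha)/n}+b\ln(2/\alpha)/n\Big).$$

Each term on the right is at most $Cr$. ■

### 2.2 On Chaos over Convex Sets

Let $|\cdot|$ denote the Euclidean norm. Fix an integer $m\ge2$ and consider a random vector $\xi\in\mathbb R^p$ such that

$$\big(\mathbb E|\langle\xi,t\rangle|^q\big)^{1/q}\le q^{m/2}|t|\qquad\text{for all }t\in\mathbb R^p,\ q\ge2.\tag{4}$$

By Bonami's inequality (de la Peña and Giné, 1999, Section 3.2), condition (4) holds for $\xi=\varepsilon^1\otimes\dots\otimes\varepsilon^m$, where the $\varepsilon^k$ are independent Rademacher vectors. It is preserved by orthogonal projections.

For a bounded set $K$ and $j\ge0$, let $e_j(K)$ be the infimum of the radii for which $2^{2^j}$ Euclidean balls cover $K$.

**Theorem 2** *If $\xi$ satisfies (4), and $K\subset\mathbb R^p$ is bounded, convex and contains $0$, then*

$$\mathbb E\sup_{t\in K}|\langle\xi,t\rangle|\le C_m\sum_{j\ge0:\ 2^j\le2p}(j+1)\,2^{j\left(1-\frac1{2m}\right)}e_j(K).$$

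**Remark 3** *Apart from the factor $j+1$, the sum is the discrete form of $\int[\ln N(t)]^{1-1/(2m)}dt$. Convexity is essential. For $\xi=\varepsilon^1\otimes\dots\otimes\varepsilon^m$, take the set of all tensors $r^{-1/V-m/2}s^1\otimes\dots\otimes s^m$ with $s^k\in\{-1,1\}^r$. Its entropy is at most $mt^{-V}$. The supremum equals $r^{m/2-1/V}$, which is unbounded in $r$ as soon as $V>2/m$.*

Let $G$ be a standard Gaussian vector and $w(K)=\mathbb E\sup_{t\in K}\langle G,t\rangle$. We use two standard facts (Ledoux and Talagrand, 1991, Chapter 3). The first is Sudakov's inequality, $e_j(K)\le C2^{-j/2}w(K)$. The second is that $w(TK)\le\|T\|\,w(K)$ for every linear map $T$.

The first lemma compares $\xi$ with $G$ at a price that depends on the dimension.

**Lemma 4** *If $\xi\in\mathbb R^k$ satisfies (4) and $K\subset\mathbb R^k$ is bounded and symmetric, then*

$$\mathbb E\sup_{t\in K}|\langle\xi,t\rangle|\le C_m\,k^{\frac12-\frac1{2m}}\,w(K).$$

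**Proof** Write $w=w(K)$. By symmetry, $|t|\le Cw$ on $K$. By Sudakov's inequality each $t\in K$ has approximations $t_0=0,t_1,t_2,\dots$ such that $|t-t_i|\le Cw2^{-i/2}$ and $t_i$ takes at most $2^{2^i}$ values.

The increment $t_i-t_{i-1}$ takes at most $2^{2^{i+1}}$ values. Using (4) with $q=2^{i+1}$ we get

$$\mathbb E\max_t|\langle\xi,t_i-t_{i-1}\rangle|\le Cw\,2^{i(m-1)/2}.$$

Moreover $\mathbb E|\xi|\le C\sqrt k$, by (4) with $q=2$. We stop the chain at level $I$ and apply the Cauchy–Schwarz inequality to $t-t_I$. Since $m\ge2$, this gives the bound

$$Cw\big(2^{I(m-1)/2}+\sqrt k\,2^{-I/2}\big).$$

It remains to choose $I$ with $k^{1/m}\le2^I<2k^{1/m}$. ■

The second lemma removes half of the dimensions of a convex body. The width in the removed directions is controlled by a single covering number.

**Lemma 5** *Let $k$ be even and let $B\subset\mathbb R^k$ be a symmetric convex body that is covered by $2^k$ balls of radius $t$. Then there is a subspace $E$ of dimension $k/2$ such that the orthogonal projection $\Pi_{E^\perp}$ satisfies*

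$$w(\Pi_{E^\perp}B)\le Ct\sqrt k\,\ln(2k).$$

**Proof** Let $\|\cdot\|_B$ denote the norm with unit ball $B$. By the theorem of Figiel, Tomczak-Jaegermann and Pisier (Pisier, 1989, Theorems 2.5 and 3.11), there is an invertible linear map $T$ such that

$$w(TB)\cdot b\le Ck\ln(2k),\qquad\text{where } b=\mathbb E\|G\|_{TB}.\tag{5}$$

Both factors are invariant under rotations of $TB$. By polar decomposition we may therefore take $T$ symmetric and positive definite.

Let $E$ be spanned by eigenvectors for the $k/2$ smallest eigenvalues of $T$, and let $s$ be the largest of these eigenvalues. Since $T\ge s$ on $E^\perp$,

$$w(\Pi_{E^\perp}B)=w(T^{-1}\Pi_{E^\perp}TB)\le w(TB)/s.\tag{6}$$

For a body in $E$, let $\operatorname{vr}$ denote the radius of the Euclidean ball in $E$ with the same volume. Let $\theta$ be uniform on the unit sphere of $E$. Polar coordinates and Jensen's inequality give

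$$\operatorname{vr}(TB\cap E)=\big(\mathbb E\|\theta\|_{TB}^{-k/2}\big)^{2/k}\ge\frac1{\mathbb E\|\theta\|_{TB}}=\frac{\mathbb E|\Pi_EG|}{\mathbb E\|\Pi_EG\|_{TB}}\ge\frac{c\sqrt k}{b}.$$

The map $T$ preserves $E$ and $T\le s$ there, so $\operatorname{vr}(B\cap E)\ge c\sqrt k/(sb)$.

On the other hand, $B\cap E$ is covered by $4^{k/2}$ balls of radius $t$ in $E$, so $\operatorname{vr}(B\cap E)\le4t$. Thus $1/s\le Ctb/\sqrt k$. We insert this in (6) and use (5). ■

**Proof of Theorem 2** By adding zero coordinates we may work in dimension $2^J$, where $p\le2^J<2p$. Let $B$ be the closed $\eta$-neighbourhood of $K-K$. It is a symmetric convex body that contains $K$.

For each $t\in K$ the segment from $0$ to $t$ lies in $K$, so $|t|\le4e_0(K)$. Consequently

$$\sup_{t\in B}|t|\le8e_0(K)+\eta,\qquad e_j(B)\le2e_{j-1}(K)+\eta\quad(j\ge1).\tag{7}$$

We construct subspaces $\mathbb R^{2^J}=E_J\supset E_{J-1}\supset\dots\supset E_0$ with $\dim E_j=2^j$. Given $E_j$, we obtain $E_{j-1}$ by applying Lemma 5 to the body $\Pi_{E_j}B$. Let $F_j$ be the orthogonal complement of $E_{j-1}$ in $E_j$, and let $F_0=E_0$. Projections do not increase covering numbers, so

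$$w(\Pi_{F_j}B)\le C(j+1)2^{j/2}e_j(B)\quad(j\ge1),\qquad w(\Pi_{F_0}B)\le\sup_{t\in B}|t|.$$

Now write $\langle\xi,t\rangle=\sum_{j=0}^J\langle\Pi_{F_j}\xi,\Pi_{F_j}t\rangle$ and apply Lemma 4 in each space $F_j$, whose dimension is at most $2^j$. The result follows from (7) as $\eta\to0$. ■

### 2.3 Degenerate Component

Let $n\ge m$ and $\ell=\lfloor n/m\rfloor$. Take $m$ disjoint blocks $(Z^k_1,\dots,Z^k_\ell)$, $k=1,\dots,m$, of the sample, with empirical measures $P^k_\ell$. Put $\nu_n=P_\ell^1\otimes\dots\otimes P^m_\ell$ and

$$J(h)=\ell^{-m/2}\sum_{i_1,\dots,i_m\le\ell}\varepsilon^1_{i_1}\cdots\varepsilon^m_{i_m}\,h(Z^1_{i_1},\dots,Z^m_{i_m}).$$

The statistic $U_n(\pi_mh)$ is the average of $\int h\,d\bigotimes_k(P^k_\ell-P)$ over all permutations of the sample. We use Minkowski's inequality and then symmetrize each block conditionally on the others. For every class $\mathcal H$ and $q\ge1$ this gives

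$$\Big\|\sup_{h\in\mathcal H}|U_n(\pi_mh)|\Big\|_q\le2^m\ell^{-m/2}\Big\|\sup_{h\in\mathcal H}|J(h)|\Big\|_q .\tag{8}$$

For a fixed sample we identify $h$ with the array of its values multiplied by $\ell^{-m/2}$. Then $J(h)=\langle\xi,h\rangle$ with $\xi$ satisfying (4), and the Euclidean norm of $h$ is its norm in $\mathbb L^2(\nu_n)$.

**Theorem 6** *Let $\mathcal H$ be a convex class of symmetric kernels of $m\ge2$ variables that satisfies Assumption E(V) with $V<\frac{2m}{2m-1}$. Then for every $P$ the process $\{n^{m/2}U_n(\pi_mh):h\in\mathcal H\}$ converges in law in $\ell^\infty(\mathcal H)$ to a Gaussian chaos.*

**Proof** Convergence of finite-dimensional distributions is classical (de la Peña and Giné, 1999, Section 4.2). The entropy condition makes $\mathcal H$ totally bounded in $\mathbb L^2(P^m)$. It remains to prove asymptotic equicontinuity.

The class $\mathcal H_\delta=\{h\in\mathcal H-\mathcal H:P^mh^2\le\delta^2\}$ is convex and contains $0$. Put $\sigma_n^2=\sup_{h\in\mathcal H_\delta}\nu_nh^2$. By permuting the points within the blocks, we can write $\nu_n$ as an average of empirical measures of $\ell$ independent points with law $P^m$. The squares of the functions in $\mathcal H-\mathcal H$ form a bounded Glivenko–Cantelli class. Hence $\limsup_n\mathbb E\sigma_n\le\delta$.

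By (8), Theorem 2 and Jensen's inequality,

$$\limsup_n\ n^{m/2}\,\mathbb E\sup_{h\in\mathcal H_\delta}|U_n(\pi_mh)|\le C\sum_{j\ge0}(j+1)2^{j(1-\frac1{2m})}\min(\delta,2^{-j/V}).$$

Since $\frac1V>1-\frac1{2m}$, the right side tends to zero with $\delta$ by dominated convergence. ■

In ranking the kernels $\Delta_f$ do not form a convex class, even if $\mathcal F$ is convex. We will write each of them as a series whose terms belong to a controlled number of small convex classes.

**Theorem 7** *Let $\mathcal F$ be convex and satisfy Assumption E(V). Suppose that $\psi$ has a Lipschitz derivative on $[-A,A]$, and let $W_n$ be as in (1). Then for every $P$ and $\alpha\in(0,1)$*

$$\mathbb P\left(\forall_{f\in\mathcal F}\quad|U_n(\pi_2\Delta_f)|\le C\,\frac{W_n+\ln(1/\alpha)}n\right)\ge1-\alpha .$$

**Proof** Fix the sample and take $m=2$. We write $|\cdot|_r$ for the norm of $\mathbb L^r(\nu_n)$ and $\|\cdot\|_q$ for moments with respect to the signs. We will show that

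$$\Big\|\sup_{f\in\mathcal F}|J(\Delta_f)|\Big\|_q\le C(W_n+q),\qquad q\ge2.\tag{9}$$

The theorem then follows from (8) and Markov's inequality with $q=\max(2,\ln(1/\alpha))$.

*Step 1: one convex set.* Let $K$ be a convex set of $\ell\times\ell$ matrices that contains $0$. Suppose that $e_j(K)\le u2^{-j/V}$ for all $j$ and that $|t|\le v$ on $K$. Put $R=\sup_{t\in K}|\langle\varepsilon^1,t\varepsilon^2\rangle|$. Theorem 2 gives

$$\mathbb ER\le Cu\sum_{2^j\le n^2}(j+1)2^{j(3/4-1/V)}\le CuW_n.\tag{10}$$

We use the concentration inequality for Rademacher chaos of order two (Talagrand, 1996, Theorem 1.2; Boucheron et al., 2003, Theorem 17). In terms of moments it states that

$$\|R\|_q\le C\Big(\mathbb ER+\sqrt q\,\|R'\|_2+q\sup_{t\in K}\|t\|_{\rm op}\Big),\qquad R'=\sup_{t\in K}\big(|t\varepsilon^2|+|t^T\varepsilon^1|\big).$$

By the Khinchine–Kahane inequality, the $\mathbb L^q$ norms of $|t\varepsilon^2|$ and $|t^T\varepsilon^1|$ are at most $\sqrt q\,|t|$. Ordinary chaining therefore gives $\|R'\|_2\le C\sum_j2^{j/2}e_j(K)\le Cu$, because $V<2$. Since $\|t\|_{\rm op}\le|t|$, we obtain

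$$\|R\|_q\le C\big(uW_n+u\sqrt q+vq\big).\tag{11}$$

*Step 2: nets in $\mathbb L^4$.* Let $\operatorname{fat}_t(\mathcal F)$ be the fat-shattering dimension. If $k$ points are shattered at scale $t$, then by the Varshamov–Gilbert lemma $\mathcal F$ contains $e^{ck}$ functions that are $ct$-separated in $\mathbb L^2$ of the uniform measure on these points. So Assumption E(V) implies $\operatorname{fat}_t(\mathcal F)\le Ct^{-V}$.

The theorem of Mendelson and Vershynin (2003), in its $\mathbb L^4$ form (see also Mendelson, 2003), states that for every probability measure $\nu$ and $0<t<A$

$$\ln N(t,\mathcal F,\mathbb L^4(\nu))\le C\operatorname{fat}_{ct}(\mathcal F)\ln(2A/t).$$

The right side is at most $Ct^{-V'}$, where $V'=1+V/2\in(V,2)$. Hence there are sets $\mathcal F_i\subset\mathcal F$ with at most $2^{2^i}$ elements, and with $\mathcal F_0=\{f^*\}$, such that every $f\in\mathcal F$ has approximations $f^{(i)}\in\mathcal F_i$ satisfying

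$$|f-f^{(i)}|_4\le\delta_i:=C2^{-i/V'},\qquad i\ge0 .$$

*Step 3: summation by parts.* With $S=\operatorname{sign}(y_1-y_2)$ define

$$b_i=\int_0^1S\,\psi'\big(S[(1-s)f^{(i)}+sf^{(i+1)}]\big)\,ds,\qquad a_0=b_0,\qquad a_i=b_i-b_{i-1}.$$

Then $\psi_{f^{(i+1)}}-\psi_{f^{(i)}}=b_i(f^{(i+1)}-f^{(i)})$. The functions $b_i$ are uniformly bounded, and $f^{(i)}\to f$ on the finite support of $\nu_n$. On this support we therefore have

$$\Delta_f=\sum_{i\ge0}b_i\,(f^{(i+1)}-f^{(i)})=\sum_{i\ge0}a_i\,(f-f^{(i)}).\tag{12}$$

Since $\psi'$ is Lipschitz, $|a_i|\le C(|f^{(i+1)}-f^{(i)}|+|f^{(i)}-f^{(i-1)}|)$ pointwise for $i\ge1$. Thus $|a_i|_4\le C\delta_i$ for all $i\ge0$.

As $f$ runs over $\mathcal F$, the pair $(a_i,f^{(i)})$ takes at most $2^{2^{i+2}}$ values. For each such value $(a,\bar f)$ consider the set

$$K=\{a(f-\bar f):f\in\mathcal F,\ |f-\bar f|_4\le\delta_i\}.$$

It is convex and contains $0$. By Hölder's inequality its elements have $\mathbb L^2(\nu_n)$ norm at most $C\delta_i^2$. If $a\ne0$, we apply Assumption E(V) to the image of $a^2\nu_n/|a|_2^2$ on $\mathcal X^2$ and get

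$$e_j(K)\le C|a|_2\,2^{-j/V}\le C\delta_i2^{-j/V}.$$

So (11) holds with $u=C\delta_i$ and $v=C\delta_i^2$. We use it with $q+2^i$ in place of $q$. At this moment order, taking the maximum over $2^{2^{i+2}}$ sets costs a factor of at most $16$. By (12), the left side of (9) is at most

$$C\sum_{i\ge0}\Big[\delta_iW_n+\delta_i\sqrt{q+2^i}+\delta_i^2(q+2^i)\Big].$$

Since $V'<2$, this sum is at most $C(W_n+q)$. ■

### 2.4 Main Result and Examples

We call a convex loss *regular* if it has a Lipschitz derivative on $[-A,A]$ and, for some $c_0>0$,

$$\frac{\psi(s)+\psi(t)}2-\psi\Big(\frac{s+t}2\Big)\ge c_0(s-t)^2,\qquad s,t\in[-A,A].\tag{13}$$

Inequality (13) is the condition on the modulus of convexity used by Bartlett et al. (2006) and Rejchel (2012). The exponential, logistic and quadratic losses are regular. The hinge loss is not.

**Theorem 8** *Let $\mathcal F$ be convex and satisfy Assumptions E(V) and D, and let $\psi$ be regular. Then for every $\alpha\in(0,1)$*

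$$\mathbb P\left(Q(f_n)-Q(f^*)\le C\,\frac{\kappa+W_n+\ln(1/\alpha)}n\right)\ge1-\alpha .$$

*In particular, the excess risk is of order $\frac1n$ whenever $V<\frac43$.*

**Proof** The rule $(f+f^*)/2$ belongs to $\mathcal F$, so its risk is at least $Q(f^*)$. Together with (13) this gives $Q(f)-Q(f^*)\ge2c_0\rho(f)^2$.

Apply Theorem 1 at level $\alpha/2$. On its event, for every $f\in\mathcal F$,

$$2|(P_n-P)(P\Delta_f)|\le c_0\rho(f)^2+Cr^2\le\tfrac12[Q(f)-Q(f^*)]+Cr^2.$$

The left side of (3) is nonpositive for $f=f_n$. Hence

$$Q(f_n)-Q(f^*)\le C\,\frac{\kappa+\ln(4/\alpha)}n+2\sup_{f\in\mathcal F}|U_n(\pi_2\Delta_f)|.\tag{14}$$

Theorem 7 at level $\alpha/2$ completes the proof. ■

**Remark 9** *The factor $W_n$ enters only through (10). Suppose that, for every sample and every multiplier $a$,*

$$\mathbb E_\varepsilon\sup_{f\in\mathcal F}|J(af)|\le C_1|a|_2.\tag{15}$$

*Then Theorems 7 and 8 hold for all $V<2$ with $W_n$ replaced by $1+C_1$.*

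In the examples the loss is regular and the features have a bounded density on $[0,1]^d$. Assumption D then follows from (2).

**Example 1** *In the additive difference model of Tversky (1969), a rule has the form*

$$f(x,x')=\sum_{k=1}^dg_k(x_k-x_k'),$$

*where the $g_k$ are odd and nondecreasing. Assume that $|g_k|\le1$. This family is convex and satisfies Assumption E(1) (van der Vaart and Wellner, 1996, Theorem 2.7.5), an exponent that the condition $V<1$ excludes. Theorem 8 gives the rate $\frac1n$. For comparison, the minimax rate for one monotone function in ordinary regression is $n^{-2/3}$.*

**Example 2** *Consider boosting with base rules $r(x_1-x_2)$, where the functions $r$ are odd and bounded by one. Suppose that the base class has covering numbers at most $Ct^{-v}$, $0<t\le1$, for all probability measures. Its whole convex hull satisfies Assumption E(V) with $V=2v/(v+2)<2$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). The supremum in (15) is the same over the hull as over the base class, and there ordinary chaining bounds it by $C|a|_2$. By Remark 9 the minimizer over the hull has excess risk of order $\frac1n$. The bound does not depend on the number of combined rules, whereas the bound in Rejchel (2012, Example 2) grows linearly with it.*

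**Example 3** *Let $f(x_1,x_2)=g(x_1-x_2)$, where $g$ runs over the odd functions in a ball of radius $R$ in a reproducing kernel Hilbert space with a bounded kernel $\mathcal K$. The products $\varepsilon_i^1\varepsilon_j^2$ are orthonormal, so (15) holds with $C_1=R\sup_u\sqrt{\mathcal K(u,u)}$. A Sobolev ball of order $s>d/2$ on $[-1,1]^d$ satisfies Assumption E(V) with $V=d/s<2$ (Birman and Solomjak, 1967). A ball for the Gaussian kernel is contained in such a Sobolev ball. In all these cases the excess risk is of order $\frac1n$.*

## 3. Lower Bounds

We show that the thresholds in Theorems 6, 7 and 8 cannot be moved. Both constructions use sums of polytopes, whose entropy we bound first.

**Lemma 10** *Let $V\in(0,2)$ and $a>1$. For $k\ge1$ let $\mathcal G_k$ be a finite set of functions bounded by one that contains $0$. Suppose that $\mathcal G_k$ has at most $e^{H_k}$ elements, where $H_k\ge1$, and spans a space of dimension at most $a^k$. If*

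$$0<\lambda_k\le BH_k^{-1/2}a^{k(1/2-1/V)}$$

*for some constant $B$, then the convex class $\sum_k\lambda_k\operatorname{conv}\mathcal G_k$ satisfies Assumption E(V).*

**Proof** By scaling we may take $B=1$. The numbers $\lambda_k$ are bounded by a geometrically decreasing sequence, so the class is uniformly bounded. Fix $\nu$, and put $t_k=a^{-k/V}$ and $N_k(s)=N(s,\lambda_k\operatorname{conv}\mathcal G_k,\mathbb L^2(\nu))$.

If $s\ge\lambda_k$, then $N_k(s)=1$. Otherwise we use Maurey's argument: each point of the hull is within distance $s$ of an average of $\lceil\lambda_k^2/s^2\rceil$ vertices, as one sees by drawing the vertices at random. In both cases

$$\ln N_k(s)\le2H_k\lambda_k^2/s^2\le2a^k(t_k/s)^2.$$

For $s<t_k$ we also refine the cover of radius $t_k$ by a volume comparison in the span of $\mathcal G_k$. This gives $\ln N_k(s)\le a^k[2+\ln(3t_k/s)]$. Consequently

$$\ln N_k(s)\le Ca^k(t_k/s)^v\qquad\text{for all }s>0\text{ and }v\in\{V/2,\,2\}.$$

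Fix an integer $i$ and cover the $k$-th summand with radius $s_k=a^{-i/V}(1+|k-i|)^{-2}$. We use $v=V/2$ for $k\le i$ and $v=2$ for $k>i$, and obtain

$$\sum_k\ln N_k(s_k)\le Ca^i\sum_k a^{-c|k-i|}(1+|k-i|)^4\le Ca^i,$$

where $c=\min(\frac12,\frac2V-1)$. Since $\sum_ks_k\le3a^{-i/V}$, the claim follows. ■

The conclusion of Theorem 6 fails already at the critical exponent.

**Theorem 11** *Let $m\ge2$ and let $P$ be uniform on $[0,1]$. There is a convex class $\mathcal H$ of symmetric kernels that satisfies Assumption E(V) with $V=\frac{2m}{2m-1}$ and for which*

$$n^{m/2}\sup_{h\in\mathcal H}U_n(\pi_mh)\to\infty\quad\text{in probability.}$$

**Proof** Let $\mathcal G_k$ consist of $0$ and the kernels $s^{\otimes m}$, where $s:[0,1]\to\{-1,1\}$ is constant on each dyadic interval of length $2^{-k}$. Lemma 10 applies with $a=2^m$, $H_k=2^k$ and $\lambda_k=2^{-km/2}$. Let $\mathcal H=\sum_k\lambda_k\operatorname{conv}\mathcal G_k$.

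Let $\mathbb B$ be a Brownian bridge. Jointly for finitely many $s$, the variables $n^{m/2}U_n(\pi_ms^{\otimes m})$ converge in law to the $m$-th Wick powers of $\int s\,d\mathbb B$ (de la Peña and Giné, 1999, Section 4.2). Such a power is a monic polynomial of degree $m$ in $\int s\,d\mathbb B$. Its coefficients are bounded in terms of $m$, because this variable has variance at most one.

At level $k$, the maximum of $\int s\,d\mathbb B$ is the sum of the absolute increments of $\mathbb B$ over the dyadic intervals. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely asymptotic to $\sqrt{2/\pi}\,2^{k/2}$.

Thus the variables $\lambda_k\max_{h\in\mathcal G_k}n^{m/2}U_n(\pi_mh)$ converge jointly to nonnegative variables $\zeta_k$, and $\liminf_k\zeta_k>0$ almost surely. The supremum over $\mathcal H$ dominates every finite sum of the former variables. Since $\sum_k\zeta_k=\infty$ almost surely, the theorem follows. ■

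The last theorem shows that a large degenerate term can really mislead the estimator. The distribution and the family do not depend on $n$.

**Theorem 12** *Let $X_1$ and $Y_1$ be independent and uniform on $[0,1]$, and let $\psi(t)=(1-t)^2$. For every $V\in(\frac43,2)$ and every $\gamma>\frac2V-\frac12$ there is a convex family $\mathcal F$ of rules $g(x_1-x_2)$ that satisfies Assumption E(V), satisfies Assumption D with $\kappa\le2$, and for which*

$$\mathbb P\big(Q(f_n)-Q(f^*)\ge n^{-\gamma}\big)\to1 .$$

**Proof** *The family.* Choose $\gamma_0$ with $\frac2V-\frac12<\gamma_0<\min(\gamma,1)$. Then choose $a>4$ so close to $4$ that

$$2^{1/2-\gamma_0}<a^{1/2-1/V}.\tag{16}$$

Put $N_k=\lfloor a^k\rfloor$. Let $[v]$ be the integer nearest to $v$, with ties resolved towards zero. For a sequence $\mathbf x=(x_1,\dots,x_r)$ in $\{0,\dots,N_k\}$ of length $1\le r\le2^k$ define

$$B_{\mathbf x}=\{x_i-x_j+e:\ i<j,\ e\in\{-1,0,1\}\},$$

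$$g_{\mathbf x}(u)=\mathbb I([N_ku]\in B_{\mathbf x})-\mathbb I(-[N_ku]\in B_{\mathbf x}),\qquad u\in[-1,1].$$

These odd functions form a set $\mathcal G_k$ that contains $0$. It has at most $\exp(Ck2^k)$ elements and spans a space of dimension at most $N_k$.

Let $b_k=\frac18\,2^{-k\gamma_0/2}$, so that $4b_k^2\le b_k/2$. We identify a rule with a function of $u=x_1-x_2$. Let $\mathcal F$ consist of all functions

$$f=\sum_{k\ge1}\tau_k\,(b_k\operatorname{sign}+4b_k^2g_k),\qquad \tau_k\ge0,\quad\sum_k\tau_k\le1,\quad g_k\in\operatorname{conv}\mathcal G_k.\tag{17}$$

This family is convex and compact in the supremum norm. It is contained in the sum of a segment and the class $\sum_k4b_k^2\operatorname{conv}\mathcal G_k$. By (16) and Lemma 10 it satisfies Assumption E(V). By (2) we have $\kappa\le2$.

Since the labels are independent of the features, $Q(f)=1+\mathbb Ef^2$ and $f^*=0$. For a representation (17) put $\beta=\sum_k\tau_kb_k$. Then $|f(u)|\ge\beta/2$ for $u\ne0$, so

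$$Q(f)-Q(f^*)\ge\beta^2/4.\tag{18}$$

*Correlation with the labels requires large $\beta$.* Let $2^{k-1}<n\le2^k$ and put

$$T_n(g)=\frac1{n(n-1)}\sum_{i\ne j}S_{ij}\,g(X_i-X_j).$$

For a fixed $g$ bounded by one, this $U$-statistic is centred. Hoeffding's inequality gives $\mathbb P(|T_n(g)|>t)\le2\exp(-\lfloor n/2\rfloor t^2/2)$. By a union bound, with probability tending to one,

$$|T_n(\operatorname{sign})|\le\sqrt{k/n},\qquad\max_{g\in\mathcal G_l}T_n(g)\le C\sqrt{k2^l/n}\quad\text{for all }l\le k.$$

Since $\gamma_0<1$, we have $b_l\sqrt{2^l/n}\le\sqrt2\,b_k$ for $l\le k$, and $\sqrt{k/n}=o(b_k)$. For $l>k$ we use $b_l\le b_k$ and $T_n(g_l)\le1$. It follows that every $f$ of the form (17) satisfies

$$T_n(f)=\sum_l\tau_lb_l\,[T_n(\operatorname{sign})+4b_lT_n(g_l)]\le C\beta\,b_k\sqrt k.\tag{19}$$

*One rule fits the sample.* Call a pair $(i,j)$ bad if

$$|X_i-X_j+X_r-X_s|\le3/N_k$$

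for some $r\ne s$ with $(r,s)\ne(j,i)$. Each such linear form has a nonzero integer coefficient. So a given pair is bad with probability at most $6n^2/N_k$, which tends to zero because $a>4$. Hence, with probability tending to one, at most half of the pairs are bad.

Let $\mathbf x$ list the numbers $\lfloor N_kX_i\rfloor$ in decreasing order of the labels. If $Y_i>Y_j$, then $[N_k(X_i-X_j)]$ belongs to $B_{\mathbf x}$, and its negative belongs to $B_{\mathbf x}$ only if the pair is bad. Therefore $T_n(g_{\mathbf x})\ge\frac12$.

The rule $\tilde f=b_k\operatorname{sign}+4b_k^2g_{\mathbf x}$ belongs to $\mathcal F$ and is bounded by $3b_k/2$. For large $n$ it satisfies

$$Q_n(\tilde f)\le1+2b_k\sqrt{k/n}-4b_k^2+\tfrac94b_k^2\le1-b_k^2.$$

*Conclusion.* We have $1-2T_n(f_n)\le Q_n(f_n)\le Q_n(\tilde f)$, so $T_n(f_n)\ge b_k^2/2$. By (19), the coefficient $\beta$ of $f_n$ is at least $cb_k/\sqrt k$. Now (18) gives

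$$Q(f_n)-Q(f^*)\ge cn^{-\gamma_0}/\ln n,$$

which exceeds $n^{-\gamma}$ for large $n$. ■

**Remark 13** *For $\gamma<1$, inequality (14) with $\alpha=\frac1n$ shows that the degenerate term of this family is at least $cn^{-\gamma}$ with probability tending to one. So the exponent in Theorem 7 is exact as well. Theorem 12 concerns the minimizer of the empirical risk. It is not a minimax bound over all estimators.*
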